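# How Many Classes Can Kurtosis Resolve? A Sharp Threshold for Unsupervised Common Spatial Patterns in a Random Model

Claude

*Autonomous unpublished manuscript*

***Abstract*—For two zero-mean Gaussian classes, common spatial patterns (CSP) can be computed from kurtosis, without labels. With more classes, scatter-based CSP needs the between-class scatter of the covariance matrices. This paper determines when the covariance and directional kurtosis of unlabeled data identify that scatter among all finite zero-mean Gaussian mixtures. We assume that, up to linear mixing, the covariance differences span a uniformly random $r$-dimensional space of trace-free matrices. As the number of channels $p$ grows, there is a sharp threshold at $r=\rho_*\,p(p+1)/2$, where $\rho_*\approx0.108$ is explicit. Below it, with high probability, a semidefinite program recovers the scatter exactly from population moments and is stable to errors in them. Above it, a mixture with more classes and a different scatter has the same covariance and kurtosis. The same constant is the threshold for degree-four sum-of-squares refutation of random trace-free homogeneous quadratic systems.**

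***Index Terms*—Common spatial patterns, kurtosis, Gaussian mixtures, sums of squares, phase transitions.**

## I. Introduction

Common spatial patterns (CSP) are spatial filters that separate classes of brain signals by their power [2]. They are normally trained on labeled data. Martín-Clemente, Olias, Cruces and Zarzoso [1] showed that, for two Gaussian or elliptical classes, maximizers of the kurtosis are CSP filters. This raises the question of how far kurtosis can replace labels. When does it still contain the class structure that supervised CSP uses, and when can that structure be extracted?

This paper answers both questions for zero-mean Gaussian classes whose covariance differences span a random trace-free subspace. In $p$ channels, with $p$ large and the number of classes unknown, kurtosis determines the between-class scatter for up to about $0.054\,p^2$ affinely independent classes, and no further. A convex program attains this limit.

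Earlier work approaches the problem through powers of quadratic forms. Moments up to order six recover $O(\sqrt p)$ smoothed Gaussian components [4], or $p/\mathrm{polylog}\,p$ random centered ones [5]. Blomenhofer [6] introduced the semidefinite method used here and proved that it works on open sets of instances with up to $p-1$ components. He also studied random trace-free forms numerically, and asked whether uniqueness can persist with order $p^2$ squares. Uniqueness among decompositions of the same length is proved in [7] for up to $p$ generic squares, and checked by computer in further small cases. For a related model of random quadratic equations, Hsieh and Kothari [8] located the degree-four sum-of-squares threshold up to polylogarithmic factors. Sharp constants were recently found for ellipsoid fitting, a problem of degree two [9], [10]. Our result answers the question of [6] and gives the sharp constant for a problem of degree four.

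Section II recalls multiclass CSP. Section III states the main theorem, and Section IV gives its stable form and its consequences for sums of squares. Section V evaluates the threshold, and Section VI concludes. The main proofs are in the Appendices.

## II. Multiclass Common Spatial Patterns

Let the data follow a finite mixture
$$X\sim\sum_{k=1}^K\pi_k\,\mathcal N(0,\Sigma_k),\qquad \pi_k>0,\quad\Sigma_k\succ0,\tag{1}$$
with covariance $\bar\Sigma=\sum_k\pi_k\Sigma_k$.

Let $\mathbb S$ be the space of symmetric $p\times p$ matrices, with the trace inner product and dimension $D=p(p+1)/2$. Let $\mathbb S_0$ be its trace-free subspace, and let $\mathbb H$ be the space of self-adjoint operators on $\mathbb S$. The *between-class scatter* is
$$G=\sum_k\pi_k(\Sigma_k-\bar\Sigma)\otimes(\Sigma_k-\bar\Sigma)\in\mathbb H.\tag{2}$$
It is positive semidefinite, and its range is spanned by the differences $\Sigma_k-\Sigma_l$.

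Scatter-based CSP [3] whitens the data, computes the eigenvectors of $G$, which are matrices, and uses their eigenvectors as filters. For $K=2$, the operator $G$ has rank one and this is ordinary CSP. Labels enter through (2). Our aim is to obtain $G$ without them.

## III. Kurtosis as a Blind Multiclass Criterion

The kurtosis of $Y=a^\top X$ is $\kappa(a)=\mathbb E\{Y^4\}/\mathbb E\{Y^2\}^2$. Under (1), $\mathbb E\{Y^4\}=3\sum_k\pi_k(a^\top\Sigma_ka)^2$. Hence
$$\Big(\frac{\kappa(a)}3-1\Big)(a^\top\bar\Sigma a)^2=\sum_k\pi_k\big(a^\top(\Sigma_k-\bar\Sigma)a\big)^2=\langle aa^\top,G\,aa^\top\rangle.\tag{3}$$

Regard $G$ as a tensor $G_{ij,kl}$, and let $\Pi$ average over all permutations of the four indices. Knowing the quartic (3) is equivalent to knowing $T=\Pi G$. This leads to the semidefinite program
$$\text{find }G'\succeq0\quad\text{such that}\quad\Pi G'=T.\tag{4}$$
It requires neither the labels nor $K$. Its feasible set is called the Gram spectrahedron of the quartic [6].

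To define the threshold, let $\xi$ have the semicircle density $\sqrt{4-x^2}/(2\pi)$ on $[-2,2]$. For $0<t<2$, put
$$u_j(t)=\mathbb E\{\xi^j(\xi-t)_+\},\qquad\rho(t)=\frac{u_0(t)}{t+u_0(t)},\qquad\chi(t)=(1-\rho(t))^2(1-u_1(t)).\tag{5}$$
Both $u_0$ and $u_1$ decrease strictly. Thus $\rho$ decreases from $1$ to $0$, while $\chi$ increases from $0$ to $1$. Define
$$\rho_*=\rho(t_*),\qquad\text{where }\chi(t_*)=2/3.$$
Throughout, "with high probability" means with probability tending to one as $p\to\infty$.

*Theorem 1:* Let $U$ be a uniformly random $r$-dimensional subspace of $\mathbb S_0$. With high probability, the following holds simultaneously for all mixtures (1) whose covariance differences span $AUA^\top$ for some invertible matrix $A$.

(a) If $\limsup r/D<\rho_*$, then $G$ is the only solution of (4). In particular, every finite zero-mean Gaussian mixture with the same covariance and kurtosis function has the same scatter.

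(b) If $\liminf r/D>\rho_*$, then there is a finite zero-mean Gaussian mixture with the same covariance and kurtosis function whose scatter has full rank $D$, and hence differs from $G$.

For example, take $K\le D$ classes $\Sigma_k=A(I+\Delta_k)A^\top$, where the $\Delta_k$ have independent uniform directions in $\mathbb S_0$ and prescribed nonzero sizes, small enough that $\Sigma_k\succ0$. Then the hypothesis holds with $r=K-1$. The mixing matrix and priors are arbitrary, and the classes may overlap to any extent.

The constant has an informal explanation. The map $\Pi$ retains asymptotically one third of the coordinates of $G$. Because $U$ is trace-free, every solution of (4) has trace at most $\operatorname{tr}G$. The program therefore behaves like trace minimization, and $\rho_*$ is the transition found for that method with the same number of independent Gaussian measurements [11], [12]. Those results do not apply here, since $\Pi$ is deterministic and its kernel contains operators of rank three.

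## IV. Stability and Sums of Squares

Let $P$ be the orthogonal projector of $\mathbb S$ onto $U$, and put $Q=\mathrm{Id}-P$. Write $\|\cdot\|_*$ for the nuclear norm. Theorem 1 is deduced from the following result.

*Theorem 2:* Let $U$ be as in Theorem 1.

(a) If $\limsup r/D<\rho_*$, there is a constant $C$, independent of $p$, such that with high probability
$$\|G'-G\|_*\le C\,\|\Pi(G'-G)\|_*\tag{6}$$
for all $G,G'\in\mathbb H$ with $QGQ=0$ and $G'\succeq0$.

(b) If $\liminf r/D>\rho_*$, then with high probability there is $E\in\mathbb H$ such that $\Pi E=0$ and $QEQ$ is positive definite on $U^\perp$.

Below the threshold, suppose that $A=I$ and that only an estimate $\hat T$ is available. By (6), any minimizer $\hat G\succeq0$ of $\|\Pi\hat G-\hat T\|_*$ satisfies
$$\|\hat G-G\|_*\le2C\|\hat T-T\|_*.$$
For general $A$, the constant is multiplied by the fourth power of the condition number of $A$. Recovery also extends to elliptical classes with a common known marginal kurtosis, which replaces the number $3$ in (3).

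Now consider equations $q_k(x)=x^\top\Delta_kx=0$, $1\le k\le r$, on the unit sphere. A *degree-four refutation* is an identity
$$\sum_kq_kg_k=\|x\|^4+\sum_jh_j^2,\tag{7}$$
where the $g_k$ and $h_j$ are real quadratic forms.

*Corollary 1:* Let the $\Delta_k$ be independent standard Gaussian elements of $\mathbb S_0$, with $r<D$. If $\limsup r/D<\rho_*$, then with high probability there is no refutation (7), and $\sum_kq_k^2$ has a unique positive semidefinite Gram matrix. If $\liminf r/D>\rho_*$, then with high probability both statements fail.

*Proof:* Take $U=\operatorname{span}\{\Delta_k\}$. The possible left sides of (7) are the quartics of operators $G$ with $QGQ=0$. The possible right sides are those of operators $G'\succeq I\otimes I$. Below the threshold, (6) would force $G=G'$, which is impossible because $I\in U^\perp$. It also gives uniqueness.

Above the threshold, scale $E$ so that $QEQ\succeq I\otimes I$, and take $G'=QEQ$ and $G=QEQ-E$. This gives (7). Moreover, $\sum_k\Delta_k\otimes\Delta_k+\eta E$ is positive definite for small $\eta>0$, so uniqueness fails. ∎

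The question in [6] also asks that the forms satisfy no cubic relation. This holds for up to $cp^2$ generic quadratic forms, for some $c>0$ [6, Sec. 1.1]. It then holds for generic trace-free forms with a smaller $c$, since their restrictions to a hyperplane are generic. Both requirements can therefore be met with order $p^2$ forms.

## V. Evaluation of the Threshold

For $t=2\cos\theta$, the integrals $I_j=\mathbb E\{\xi^j1_{\xi>t}\}$ are
$$I_0=\frac{\theta-\sin\theta\cos\theta}\pi,\qquad I_1=\frac{4\sin^3\theta}{3\pi},\qquad I_2=\frac{4\theta-\sin4\theta}{4\pi},$$
and $u_j=I_{j+1}-tI_j$. This gives the following values.

| $t$ | $\rho(t)$ | $\chi(t)$ |
|---|---|---|
| 1.0000 | 0.0742 | 0.7486 |
| 0.9000 | 0.1010 | 0.6825 |
| 0.8777 | 0.1079 | 0.6667 |
| 0.8000 | 0.1350 | 0.6083 |

Thus $\rho_*\approx0.108$. By comparison, operators of rank $r$ have more parameters than quartics only beyond $r/D=1-\sqrt{2/3}\approx0.184$.

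## VI. Conclusions

In the random trace-free model, kurtosis supplies the scatter needed for multiclass CSP up to a sharp threshold of order $p^2$, and semidefinite programming attains it. The result is asymptotic and has not been tested on recorded signals. Its negative half allows competing mixtures with more classes, so it does not exclude identification beyond $\rho_*$ when $K$ is known.

## Appendix A
### Negligible Errors

The proof builds certificates that satisfy their constraints up to a small Frobenius error. This appendix shows that such errors are harmless.

Define
$$(\Gamma X)_{ij,kl}=\tfrac12(X_{ik,jl}+X_{il,jk}).$$
On $\mathbb H$, we have $\Pi=(1+2\Gamma)/3$. Hence $\Gamma$ equals $1$ on $\mathcal V_1=\operatorname{range}\Pi$ and $-1/2$ on $\mathcal V_2=\ker\Pi=\mathcal V_1^\perp$. In particular, $2\Gamma^2=1+\Gamma$.

The operator $\Gamma(H\otimes H)$ maps $S$ to $HSH$. Taking $H=I$ gives
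$$\operatorname{tr}E=\langle I,EI\rangle\quad(E\in\mathcal V_1),\qquad\operatorname{tr}E=-\tfrac12\langle I,EI\rangle\quad(E\in\mathcal V_2).\tag{8}$$

Scalar functions act on self-adjoint operators spectrally, and $X=X_+-X_-$ with $X_\pm\succeq0$. A Lipschitz function keeps its Lipschitz constant in Frobenius norm. If all slopes of $\varphi$ lie in $[\varepsilon,1]$, then
$$\max\{\|\varphi(X)-\varphi(X')\|_F^2,\ \varepsilon\|X-X'\|_F^2\}\le\langle\varphi(X)-\varphi(X'),X-X'\rangle.\tag{9}$$
Both facts follow by expanding in the eigenbasis of $X$ on the left and that of $X'$ on the right.

Let $Z$ be $\sqrt{2/D}$ times a standard Gaussian element of $\mathbb H$, independent of $P$. Concentration in Gaussian space and on the special orthogonal group [18, Ch. 5] gives
$$\mathbb P\{|\psi-\mathbb E\psi|>y\}\le2e^{-cDy^2/L^2}\tag{10}$$
whenever $\psi(P,Z)$ is $L$-Lipschitz in Frobenius norm.

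Call a family $R=R_p(P,Z)\in\mathbb H$ *regular* if it is Lipschitz in Frobenius norm, uniformly in $p$, and equivariant under orthogonal changes of basis of $\mathbb R^p$. Since $\mathbb S_0$ is irreducible, the mean of an equivariant family is scalar on each of $\mathbb S_0$ and $\mathbb RI$.

*Lemma 1:* If $R$ is regular and $\mathbb E\|R\|_F^2=o(D)$, then
$$\sup\{|\langle R,E\rangle|:E\in\mathcal V_1\cup\mathcal V_2,\ \|E\|_*\le1\}\to0$$
in probability.

*Proof:* Call a family *negligible* if it satisfies this conclusion. By (8), an operator equal to a scalar $o(1)$ on $\mathbb S_0$ and a scalar $o(p)$ on $\mathbb RI$ is negligible. This applies to $\mathbb ER$, so we may assume $\mathbb ER=0$. By (10) and a $1/4$-net of the unit sphere of $\mathbb S$, of size at most $9^D$, there is a constant $M$ with $\|R\|_{\rm op}\le M$ with high probability.

Fix $\delta>0$ and put $g(y)=\min\{y_+/\sqrt\delta,\sqrt{y_+},\sqrt M\}$. With high probability,
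$$\|R-g(R)^2+g(-R)^2\|_{\rm op}\le\delta.$$
It therefore suffices to show that $B^2$ is negligible for $B=g(\pm R)$.

This $B$ is regular, $\|B\|_{\rm op}^2\le M$, and $\mathbb E\|B\|_F^2=o(D)$. So $\mathbb EB^2$ is $o(1)$ on $\mathbb S_0$ and at most $M$ on $\mathbb RI$. In particular it is negligible.

For unit vectors $x,y\in\mathbb R^p$, write $x\odot y=(xy^\top+yx^\top)/2$. Its component along $\mathbb RI$ has squared norm at most $1/p$. Thus $\mathbb E\|B(x\odot y)\|_F^2=o(1)$ uniformly in $x,y$. Apply (10) to a net of $9^{2p}$ pairs. Since $p=o(D)$, there are numbers $\nu_p\to0$ such that
$$\sup_{x,y}\|B(x\odot y)\|_F\le\nu_p$$
on an event $\mathcal E$ of probability at least $1-2e^{-p}$.

Let $H\in\mathbb S$ have unit Frobenius norm and spectral decomposition $\sum_i\lambda_ih_ih_i^\top$. Put $\Theta=\Gamma(H\otimes H)$. On $\mathcal E$,
$$\|B\Theta\|_F^2=\sum_{i,j}\lambda_i^2\lambda_j^2\|B(h_i\odot h_j)\|_F^2\le\nu_p^2.$$
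If $B,B'$ correspond to two points of $\mathcal E$, it follows that
$$|\langle\Theta,B^2-B'^2\rangle|=|\langle\Theta,B(B-B')+(B-B')B'\rangle|\le2\nu_p\|B-B'\|_F.$$
So the function $\langle\Theta,B^2\rangle=\langle H,\Gamma(B^2)H\rangle$ is $O(\nu_p)$-Lipschitz on $\mathcal E$. It is bounded everywhere by $M\sqrt D$. Extend it from $\mathcal E$ with the same Lipschitz constant and bound. This changes its mean by $O(pe^{-p})$.

Applying (10) to these extensions, over a net of $9^D$ matrices $H$, gives
$$\|\Gamma(B^2-\mathbb EB^2)\|_{\rm op}\to0$$
in probability. Since $\Gamma$ is self-adjoint and acts on each $\mathcal V_i$ by a fixed nonzero scalar, $B^2-\mathbb EB^2$ is negligible. ∎

## Appendix B
### The Action of $\Gamma$ on Nonlinear Functions

We use graph matrices [13], in the spirit of the diagram analysis of iterative algorithms [14]. That partial transposition can produce a semicircle law goes back to [15]. The diagram estimates needed here are proved below.

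In Appendices B and C, assume $r/D\to\rho\in(0,1)$. Let $Z_0$ be an independent copy of $Z$. Realize $P$ as the projector onto the top $r$ eigenvectors of the compression of $Z_0$ to $\mathbb S_0$.

For sequences of random matrices, write
$$[\![X]\!]^2=\limsup_p\frac{\mathbb E\|X\|_F^2}D,\qquad(X,X')=\lim_p\frac{\mathbb E\langle X,X'\rangle}D.$$
Write $X\approx X'$ if $[\![X-X']\!]=0$. Let $\operatorname{clip}$ truncate eigenvalues to $[-3,3]$.

**Shapes.** A *cell* consists of four distinct vertices, split into two unordered pairs, and a color, $Z_0$ or $Z$. For a set $\mathcal C$ of cells, let $\partial\mathcal C$ be the set of vertices lying in exactly one of them. A *shape* is a finite nonempty set of cells with these properties:

- Each vertex lies in at most two cells.
- Exactly four vertices lie in only one cell. These boundary vertices are ordered, and form a left pair and a right pair.
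- Every nonempty subset $\mathcal C$ of the cells has $|\partial\mathcal C|\ge4$.

A shape $\mathfrak a$ with $n$ cells has $2n+2$ vertices. When vertices are labeled in $\{1,\dots,p\}$, each cell selects a tensor entry of its color. Define $(M_{\mathfrak a})_{ij,kl}$ as the sum of the products of these entries, over all injective labelings with boundary labels $i,j,k,l$. We regard $M_{\mathfrak a}$ as a $p^2\times p^2$ matrix.

Distinct labeled cells give independent Gaussians of variance $1/(4D)$. Therefore $(M_{\mathfrak a},M_{\mathfrak b})$ exists, and it vanishes unless the shapes are isomorphic with their boundaries. Entries with repeated indices contribute $O(p)$ to $\mathbb E\|Z\|_F^2$, so $Z$ and $Z_0$ are each $\approx$ a one-cell matrix.

The concatenation $\mathfrak a\circ\mathfrak b$ identifies the right pair of $\mathfrak a$ with the left pair of $\mathfrak b$. It is a shape, since a subset meeting both factors has $|\partial\mathcal C|\ge4+4-4$. Concatenations are called *composite*, and all other shapes are *prime*.

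A sequence in $\mathbb H$ is of the *first kind* if it can be approximated arbitrarily well in $[\![\cdot]\!]$ by fixed linear combinations of prime shape matrices. It is of the *second kind* if the same holds with composite shape matrices and $Z_0$. A first-kind sequence $s$ is *standard* if $[\![s]\!]=1$ and $(s,Z_0)=0$. Standard sequences are orthogonal to all second-kind sequences.

**The nonlinearity.** Fix real numbers $\beta,\mu,\gamma$ and a function $\varphi$ with slopes in $[\varepsilon,1]$, where $\varepsilon>0$. Set
$$F(s)=\varphi(\beta P-\mu\,\mathrm{Id}+s)-\gamma P-m\,\mathrm{Id},\qquad f(s)=F(s)-bs.\tag{11}$$
To define $m$ and $b$, take a projection $\mathsf P$ of trace $\rho$ and a standard semicircular element $\mathsf s$, free with respect to a tracial state $\tau$ [19]. Let $\mathsf f$ be the expression $f$ evaluated at $(\mathsf P,\mathsf s)$. Choose $m,b$ so that $\tau(\mathsf f)=\tau(\mathsf{fs})=0$, and put $v=\tau(\mathsf f^2)$.

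*Lemma 2:*

(i) If $X$ is of the second kind, then $\Gamma X$ is of the first kind. It is orthogonal to $Z$, to $\Gamma Z$ and to all second-kind sequences, and $[\![\Gamma X]\!]^2=[\![X]\!]^2/2$.

(ii) If $s$ is standard, then $\operatorname{clip}s\approx s$, and $f(s)$ is of the second kind with $[\![f(s)]\!]^2=v$.

*Proof of (i):* The map $\Gamma$ averages the two other pairings of the boundary. We claim that a shape is composite for at most one pairing. Otherwise two cuts, each crossed by two vertices, divide its cells into four sets, each containing one boundary vertex. Each set must share at least three vertices with the others. This requires at least six crossing vertices, but there are at most four.

So $\Gamma$ sends composite shapes to prime shapes with at least two cells. It sends the cell $Z_0$ to differently paired cells of the same color. The orthogonality statements follow, and $2\Gamma^2=1+\Gamma$ gives the norm.

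*Proof of (ii), Step 1: prime factors.* Suppose that a proper subset $\mathcal C$ of a shape has $|\partial\mathcal C|=4$ and contains the left pair. If it contains $j\ge2$ boundary vertices, its complement has $|\partial|=2(4-j)$. Thus $j=2$ and the shape is composite. The same holds for the right pair. So in a prime shape, no proper subset with $|\partial\mathcal C|=4$ contains either pair.

The function $|\partial\mathcal C|$ is submodular. Indeed, it is the cut function of the multigraph whose nodes are the cells and one outside node, and whose edges are the vertices. If two subsets with $|\partial|=4$ contain the left pair, their intersection therefore also has $|\partial|=4$. If both are prime, they must coincide. Hence the first prime factor of a shape is unique.

*Step 2: products.* Let $\mathfrak a$ be prime, and let $\mathfrak b=\mathfrak b_1\circ\mathfrak b'$, where $\mathfrak b_1$ is prime and $\mathfrak b'$ may be absent. Let $n$ be the total number of cells.

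Expand $M_{\mathfrak a}M_{\mathfrak b}$ according to which vertices of $\mathfrak a$ and $\mathfrak b$ receive equal labels. Say that $j$ pairs are matched. They include the two *middle* vertices summed over in the matrix product, and there are $2n+4-j$ distinct vertices.

Each Gaussian $g$ occurs at most twice. If it occurs twice, write $g^2=\mathbb Eg^2+(g^2-\mathbb Eg^2)$. In a given term, let $\mathcal C$ be the set of doubled cells replaced by their means. Call a vertex *idle* if it lies in no remaining cell and is not a row or column index of the product. Idle vertices are matched. Let $i$ be their number.

Two labelings give correlated products only if they use the same set of labels on the non-idle vertices. The expected squared Frobenius norm of the term is therefore
$$O\big(p^{-2n}\,p^{2n+4-j}\,p^{i}\big)=O\big(p^{4-(j-i)}\big).$$
The term is $\approx0$ unless the number $j-i$ of matched non-idle vertices is at most two.

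If $\mathcal C$ is empty, only $M_{\mathfrak a\circ\mathfrak b}$ survives. Otherwise, suppose that $\mathcal C$ contains $\ell$ middle vertices. The other vertices of $\partial\mathcal C$ and the other middle vertices are matched and non-idle. Thus
$$j-i\ge(|\partial\mathcal C|-\ell)+(2-\ell).$$
A surviving term has $\ell=2$ and $|\partial\mathcal C|=4$. By Step 1, $\mathcal C$ is all of $\mathfrak a$, and its copy in $\mathfrak b$ is $\mathfrak b_1$.

Summing over the $2|\mathcal C|$ idle labels gives the factor $(4D)^{-|\mathcal C|}p^{2|\mathcal C|}(1+o(1))$, which converges. Consequently,
$$M_{\mathfrak a}M_{\mathfrak b}\approx M_{\mathfrak a\circ\mathfrak b}+(c_1+c_2\,\mathrm{Sw})M_{\mathfrak b'}.\tag{12}$$
Here $\mathrm{Sw}$ swaps the two row indices, the constants depend only on $\mathfrak a$ and $\mathfrak b_1$, and an absent factor is read as the identity.

*Step 3: semicircular limits.* Let $M_0$ be the one-cell matrix of $Z_0$. Let $M_1\in\mathbb H$ be a prime combination with $[\![M_1]\!]=1$ and $(M_0,M_1)=0$. We symmetrize this combination over the index symmetries of $\mathbb H$.

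For a word $\mathbf k$ in $\{0,1\}$, define $M_{\mathbf k}$ by concatenating the corresponding combinations, with $M_\emptyset=\mathrm{Id}=(1+\mathrm{Sw})/2$. Multiplying (12) on the left by $\mathrm{Id}$ gives
$$M_iM_{j\mathbf k}\approx M_{ij\mathbf k}+\delta_{ij}M_{\mathbf k}.\tag{13}$$
The coefficient is found by taking traces with $\mathbf k$ empty, since shape matrices have zero diagonal.

Let the vectors $e_{\mathbf k}$ be orthonormal. The operators defined by
$$\mathsf s_ie_\emptyset=e_i,\qquad\mathsf s_ie_{j\mathbf k}=e_{ij\mathbf k}+\delta_{ij}e_{\mathbf k}$$
have norm $2$. They are free standard semicirculars for the state at $e_\emptyset$ [19, Lecture 7]. By (13), the self-adjointness of $M_i$ and induction on word length, $(M_{\mathbf k},M_{\mathbf l})=\delta_{\mathbf{kl}}$. Thus the linear map $M[\cdot]$ sending $e_{\mathbf k}$ to $M_{\mathbf k}$ is isometric, and $M_iM[y]\approx M[\mathsf s_iy]$.

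Let $\Omega$ be the spectral projector of $M_i$ outside $[-3,3]$, and put $y_n=\mathsf s_i^ne_{\mathbf k}$. Then
$$3[\![\Omega M[y_n]]\!]\le[\![\Omega M[y_{n+1}]]\!],\qquad[\![M[y_n]]\!]\le2^n.$$
Iterating shows that $\Omega M_iM_{\mathbf k}\approx0$. Hence the bounded matrices $\hat M_i=\operatorname{clip}M_i$ satisfy $\hat M_iM_{\mathbf k}\approx M_iM_{\mathbf k}$, and in particular $\hat M_i\approx M_i$. By induction, every noncommutative polynomial $h$ satisfies
$$h(\hat M_0,\hat M_1)\approx M[h(\mathsf s_0,\mathsf s_1)e_\emptyset].\tag{14}$$

*Step 4: approximation.* Given a standard $s$ and $\eta>0$, choose $M_1$ as above with $[\![s-M_1]\!]\le\eta$. Since $\operatorname{clip}$ is Lipschitz and $\eta$ is arbitrary, $\operatorname{clip}s\approx s$.

Take $\mathsf s=\mathsf s_1$, and let $\mathsf P$ be the upper spectral projection of $\mathsf s_0$ of trace $\rho$. By Wigner's law, one continuous function, applied to $\hat M_0$ and to $\mathsf s_0$, approximates $P$ in $[\![\cdot]\!]$ and $\mathsf P$ in $L^2(\tau)$ within $\eta$. The expression $f$ is Lipschitz in both arguments for these norms. By polynomial approximation on bounded spectra, there is a self-adjoint polynomial $h$ with
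$$[\![f(s)-h(\hat M_0,\hat M_1)]\!]+\|\mathsf f-h(\mathsf s_0,\mathsf s_1)\|_{L^2(\tau)}=O(\eta).$$
Because $\tau(\mathsf f)=\tau(\mathsf{fs})=0$, the coefficients of $M_\emptyset$ and $M_1$ in (14) are $O(\eta)$. All other terms are composite or multiples of $M_0$. Letting $\eta\to0$ proves (ii). ∎

## Appendix C
### Construction of Certificates

The iteration below follows the pattern of Bolthausen's construction [16] and of orthogonal message passing [17]. Let $(\mathcal V,\alpha)$ be either $(\mathcal V_1,1/3)$ or $(\mathcal V_2,2/3)$, and let $\Pi_{\mathcal V}$ be the projector onto $\mathcal V$.

*Lemma 3:* Suppose that
$$b>1-\alpha,\qquad\sigma^2:=b^2-\frac{1-\alpha}\alpha\,v>0.\tag{15}$$
Let $w$ be either $\sigma Z$ or $\sigma\Pi_{\mathcal V}Z/\sqrt\alpha$, with $\sigma>0$. Then there is $\hat s=\hat s(P,Z)\in\mathbb H$ with $\|\hat s\|_{\rm op}\le3$ such that, in probability,
$$\sup\{|\langle F(\hat s)-w,E\rangle|:E\in\mathcal V^\perp,\ \|E\|_*\le1\}\to0.$$

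*Proof:* Put $\Lambda=\Pi_{\mathcal V}/\alpha-1$, which is $2\Gamma$ or $-\Gamma$. By Lemma 2(i), $\Lambda$ multiplies the squared norm of a second-kind sequence by $(1-\alpha)/\alpha$. Define
$$s_0=Z,\qquad b\,s_{n+1}=\Lambda f(s_n)+w.$$
Since $[\![w]\!]=\sigma$, Lemma 2 and (15) show inductively that every $s_n$ is standard.

In particular, $\Delta f=f(s_{n+1})-f(s_n)$ is orthogonal to $\Delta s=s_{n+1}-s_n$. Applying (9) to $\Delta F=\Delta f+b\Delta s$ gives $[\![\Delta f]\!]^2\le b(1-b)[\![\Delta s]\!]^2$. Therefore
$$[\![s_{n+2}-s_{n+1}]\!]^2\le\frac{(1-\alpha)(1-b)}{\alpha b}\,[\![s_{n+1}-s_n]\!]^2.\tag{16}$$
The factor is less than one by (15).

The Lipschitz constants of the iterates may grow with $n$, so we pass to an exact fixed point. With $\theta=(1-\alpha)/b<1$, set
$$\Phi(s)=bs-\Lambda f(s)=(1-\Pi_{\mathcal V})F(s)+\frac b\alpha\,\Pi_{\mathcal V}\big(s-\theta F(s)\big).$$
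For any two arguments, let $\Delta$ denote the corresponding differences. Then
$$(1-\theta)\varepsilon\|\Delta s\|_F^2\le\langle\Delta F,\Delta s-\theta\Delta F\rangle\le C\|\Delta\Phi\|_F\|\Delta s\|_F.$$
The first inequality follows from (9). For the second, split the inner product along $\mathcal V\oplus\mathcal V^\perp$.

Thus $\|\Delta s\|_F\le C'\|\Delta\Phi\|_F$, with $C'$ independent of $p$. The image of $\Phi$ is closed, and it is open by invariance of domain. Hence $\Phi(s_*)=w$ has a unique solution. Uniqueness makes $s_*$ equivariant. Since $\Phi$ is Lipschitz in $P$, uniformly in $s$ and $p$, the family $s_*$ is regular.

Now $\Phi(s_n)-w=b(s_n-s_{n+1})$, so (16) gives $[\![s_n-s_*]\!]\to0$. By Lemma 2(ii), $\hat s=\operatorname{clip}s_*$ satisfies $\hat s\approx s_*$. Finally, $F(s_*)-w\in\mathcal V$. The family
$$R=(1-\Pi_{\mathcal V})(F(\hat s)-w)$$
is therefore regular and satisfies $R\approx0$. Lemma 1 completes the proof. ∎

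## Appendix D
### Proof of Theorems 1 and 2

**Limiting constants.** Let $0\le\mu\le2$, $\|s\|_{\rm op}\le3$ and $X=\beta P-\mu\,\mathrm{Id}+s$. The spectrum of $X$ lies within $5$ of $\{0,\beta\}$. By the Davis–Kahan inequality, the projector $\tilde Q$ onto the lower part satisfies $\|\tilde Q-Q\|_{\rm op}=O(1/\beta)$. Hence $\tilde QX\tilde Q=QsQ-\mu Q+O(1/\beta)$. As $\beta\to\infty$,
$$X_-\to N(s):=(\mu Q-QsQ)_+,\qquad X_+/\beta\to P\tag{17}$$
in operator norm, uniformly in $p$, $P$ and $s$. The same holds for $(\mathsf P,\mathsf s)$, with limit $\mathsf N$.

Given $\rho\in(0,1)$, choose $t$ with $\rho(t)=\rho$, and set $\mu=t\sqrt{1-\rho}$ and $\chi=\chi(t)$. The compression of $\mathsf s$ by $1-\mathsf P$ has the law of $\sqrt{1-\rho}\,\xi$. Using $(t-\xi)_+=t-\xi+(\xi-t)_+$ and (5), we obtain
$$\tau(\mathsf N)=\mu,\qquad\tau(\mathsf{sN})=-\chi,\qquad\tau(\mathsf N^2)=\tau\big(\mathsf N(\mu-\mathsf s)\big)=\mu^2+\chi.\tag{18}$$

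*Proof of Theorem 2(b):* The conclusion persists when $U$ is enlarged. We may thus assume $r/D\to\rho\in(\rho_*,1)$, so that $\chi<2/3$. In (11), take
$$\varphi(y)=y_+-y_-/\beta,\qquad\gamma=\beta.$$
Then $\varphi(X)-\beta P\to s-\mu\,\mathrm{Id}+N(s)$ as $\beta\to\infty$. By (18),
$$m\to0,\qquad b\to1-\chi,\qquad v\to\chi(1-\chi).$$
These limits satisfy (15) strictly with $\alpha=2/3$.

As a function of $\mu$, the limit $\tau(\mathsf N)-\mu$ of $m$ has slope at most $-\rho$. Increase $\mu$ slightly and then fix $\beta$ large. We retain (15) and also have $c_0:=-m-5/\beta>0$. Since $\varphi(X)\succeq-(5/\beta)\mathrm{Id}$, it follows that $QF(\hat s)Q\succeq c_0Q$ whenever $\|\hat s\|_{\rm op}\le3$.

Apply Lemma 3 with $\mathcal V=\mathcal V_2$ and the choice of $w$ that lies in $\mathcal V_2$. With high probability, every $W\in\mathcal V_1$ with $W=QWQ\succeq0$ satisfies
$$c_0\|W\|_*\le\langle F(\hat s),W\rangle\le\tfrac12c_0\|W\|_*,$$
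and so vanishes. If the subspace $\{QEQ:E\in\mathcal V_2\}$ contained no operator positive definite on $U^\perp$, a separating hyperplane would provide a nonzero such $W$. This proves (b). ∎

*Proof of Theorem 2(a):* Choose $\rho$ strictly between $\limsup r/D$ and $\rho_*$, so that $\chi>2/3$. Generate a uniformly random flag $U_1\supset U_2\supset U$ in $\mathbb S_0$, with
$$\dim U_1=\lfloor\rho D\rfloor,\qquad\dim U_2=\lfloor(r+\dim U_1)/2\rfloor.$$
Write $P_i$ for the projector onto $U_i$, and $Q_i=\mathrm{Id}-P_i$. For $\delta>0$, define
$$\mathcal B=\{E\in\mathcal V_2:\ \|E\|_*\le1,\ \operatorname{tr}(Q_1EQ_1)_-\le\delta,\ \operatorname{tr}E\le\delta\}.$$
This set depends only on $U_1$. Below, constants $C$ are independent of both $p$ and $\delta$.

*Step 1: $\mathcal B$ has small Gaussian width.* Use (11) for $U_1$, with $0<c\le1$ and
$$\varphi(y)=-y_-+(c/\beta)y_+-c,\qquad\gamma=0.$$
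By (17), $\varphi(X)\to-N(s)-cQ_1$. By (18), the limits of $m$, $b$ and $v$ are
$$-\mu-c(1-\rho),\qquad\chi,\qquad\chi(1-\chi)+O(c).$$
Fix $c$ so small that these limits satisfy (15) strictly with $\alpha=1/3$. For all large $\beta$, we then have $-C\le m<0$ and $\sigma\ge1/C$. Choose $\beta$ so large that also $\|\varphi(X)+N(s)+cQ_1\|_{\rm op}\le\delta$.

Apply Lemma 3 with $\mathcal V=\mathcal V_1$ and $w=\sigma Z$. With high probability, every $E\in\mathcal B$ satisfies
$$\langle N(\hat s)+cQ_1,E\rangle+\sigma\langle Z,E\rangle\le|m|\operatorname{tr}E+2\delta.$$
Since $cQ_1\preceq N(\hat s)+cQ_1\preceq6Q_1$, this gives
$$c\operatorname{tr}(Q_1EQ_1)_++\sigma\langle Z,E\rangle\le C\delta.$$
By symmetry, the same bound holds with $-Z$ in place of $Z$. So with high probability,
$$\sup_{E\in\mathcal B}\big(\|Q_1EQ_1\|_*+|\langle Z,E\rangle|\big)\le C\delta.\tag{19}$$
Also $|\langle Z,E\rangle|\le\|Z\|_{\rm op}$, which has bounded second moment. Hence, with high probability over $U_1$,
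$$\mathbb E_Z\sup_{E\in\mathcal B}|\langle Z,E\rangle|\le C\delta.\tag{20}$$

*Step 2: random subspaces act uniformly on $\mathcal B$.* Condition on such a $U_1$. Let $P_0$ be a fixed projector of rank at least a constant times $D$. Let $\tilde P$ be a uniformly random subprojector of given rank, with mean $\vartheta P_0$. Let $J:\mathbb H\to\mathbb H$ be fixed and $1$-Lipschitz, with $J(0)=0$. Then, with high probability,
$$\sup_{E\in\mathcal B}|\langle\tilde P-\vartheta P_0,J(E)\rangle|\le C\delta.\tag{21}$$

To see this, note that concentration on the orthogonal group bounds the subgaussian norm of the increments by $C\|E-E'\|_F/\sqrt D$. Talagrand's comparison theorem states that a centered process whose increments are subgaussian in the metric of a centered Gaussian process has expected supremum at most a constant times that of the Gaussian process [18, Sec. 8.6]. Apply it to both signs, using $0\in\mathcal B$ and (20). This bounds the expectation in (21). The supremum is $1$-Lipschitz in $\tilde P$, so concentration gives (21).

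*Step 3: exact recovery.* Suppose that $E\in\mathcal V_2$ satisfies
$$\|E\|_*=1,\qquad\operatorname{tr}(QEQ)_-\le\delta,\qquad\operatorname{tr}E\le\delta.\tag{22}$$
Compression does not increase the trace of the negative part, so $E\in\mathcal B$. We apply (21) three times, with $\vartheta$ bounded away from zero each time. We also use $\langle\tilde P,|X|\rangle\le\|\tilde PX\|_*$ for self-adjoint $X$.

First take $P_0=P_1$, $\tilde P=P_1-P$ and $J(E)=E$. Together with (19), this gives
$$\operatorname{tr}(QEQ)\le(1-\vartheta)\operatorname{tr}(Q_1EQ_1)+\vartheta\operatorname{tr}E+C\delta\le C\delta.$$
By (22), $\|QEQ\|_*\le C\delta$.

Next condition on $U_2$. Take $P_0=P_2$, $\tilde P=P_2-P$ and $J(E)=|P_2EQ_2+Q_2EP_2|$. Then
$$\vartheta\|P_2EQ_2\|_*=\vartheta\langle P_2,J(E)\rangle\le\|(P_2-P)EQ_2\|_*+C\delta\le\|QEQ\|_*+C\delta.$$
Since also $\|Q_2EQ_2\|_*\le\|QEQ\|_*$, we obtain $\|EQ_2\|_*\le C\delta$.

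Finally take $P_0=P_1$, $\tilde P=P_1-P_2$ and $J(E)=|E|$. Because $Q_2=Q_1+\tilde P$,
$$1=\operatorname{tr}|E|\le C\langle Q_2,|E|\rangle+C\delta\le C\|EQ_2\|_*+C\delta\le C\delta.$$
This is false for a sufficiently small fixed $\delta$. So with high probability no $E$ satisfies (22), which means that
$$\|E\|_*\le\delta^{-1}\max\{\operatorname{tr}(QEQ)_-,\ \operatorname{tr}E\}\qquad(E\in\mathcal V_2).\tag{23}$$

Now let $QGQ=0$ and $G'\succeq0$. Put $W=\Pi(G'-G)$ and $E=G'-G-W\in\mathcal V_2$. Then $QEQ\succeq-QWQ$, so $\operatorname{tr}(QEQ)_-\le\|W\|_*$. Since $I\in U^\perp$, (8) gives
$$\operatorname{tr}E=-\tfrac12\langle I,EI\rangle\le\tfrac12\langle I,WI\rangle=\tfrac12\operatorname{tr}W.$$
Hence (23) yields (6) with $C=1+1/\delta$. ∎

*Proof of Theorem 1:* An invertible change of coordinates preserves positive semidefiniteness and commutes with $\Pi$. We may thus take $A=I$. Part (a) follows from (3) and (6).

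For (b), take $E$ from Theorem 2(b). Since $G$ is positive definite on $U$, a Schur complement shows that $\eta G+\eta'E\succ0$ whenever $\eta>0$ and $\eta'/\eta>0$ is small enough. Let $\Xi\in\mathbb S$ be centered and finitely supported, with this covariance operator. For instance, if $(\lambda_i,H_i)$ are its eigenpairs, let $\Xi$ be uniform on the $2D$ points $\pm\sqrt{D\lambda_i}\,H_i$.

Draw $k$ with probability $\pi_k$, independently of $\Xi$, and put
$$\Sigma'=\bar\Sigma+\sqrt{1-\eta}\,(\Sigma_k-\bar\Sigma)+\Xi.$$
For small $\eta$, all values of $\Sigma'$ are positive definite. They define a finite Gaussian mixture with covariance $\bar\Sigma$ and scatter $G+\eta'E\succ0$. Since $\Pi E=0$, equation (3) shows that its kurtosis is unchanged in every direction. ∎
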